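# A Log-Log Law for Prefix-free Codes that Steer the Side Information in LQG Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study LQG control of a stabilizable plant with $N$ states and nonsingular Gaussian noise. At every step the controller reads $m$ entries of the state for free and receives a prefix-free codeword from an encoder that sees the whole state. If the entries are scheduled in advance, the bitrate is at least a causally conditioned directed information. We ask how far the bitrate can fall below this bound, minimized over all schedules, when the controller picks the entries *after* receiving the codeword. At every cost above the full-information optimum, the saving is at most $\frac m2\log_2(2+\ln\frac Nm)+3m$ bits per step. For all $m<N$, some plant comes within $7m$ bits of this bound. The saving is also at most $\frac m2\log_2(1+L/m)+3m$, where $L$ is the bitrate itself.

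## I. Introduction

Cuvelier and Tanaka [1] consider an LQG loop in which the controller observes a fixed subset of the state indices without noise. Everything beyond this *side information* (SI) must arrive as prefix-free codewords, whose average length is the communication cost. Suppose instead that the controller can afford any $m$ indices, as with a camera that can be aimed. A codeword can then describe the state, and it can also tell the controller where to look. We call the second use *steering*, and we ask how many bits it can save.

Without SI, the least directed information (DI) compatible with a given LQG cost is the value of a log-determinant program [2]. It is nearly attained by prefix-free codes [3], and it remains a lower bound under shared randomness [4]. The theory was extended to controller SI in [1] and [5], and more recently to partially informed encoders [6] and to several encoders [7]. In these works the codewords do not affect which sensors the controller uses.

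When there are no codewords, an optimal LQG measurement schedule can be chosen offline [8]; see [9] for selection algorithms. The closest work to ours is the side information "vending machine" of Permuter and Weissman [10], in which the decoder acts on the message before acquiring its SI. For block coding of memoryless sources, they characterize the rate and give examples where such actions beat actions chosen in advance. The idea that steering can help is theirs. We determine how much it can help over all LQG plants, including unstable ones, when the choice of indices may also depend on earlier readings.

Our contributions are as follows.

1. We prove that steering lowers the bitrate below the best scheduled DI bound by at most $\frac m2\log(2+\ln\frac Nm)+3m$ bits. Naming a subset can take about $\log(N/m)$ bits per entry, but the net gain per entry is only doubly logarithmic. It is under five bits when $N/m\le10^6$.
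2. We bound the saving by $\frac m2\log(1+L/m)+3m$ at bitrate $L$, regardless of $N$.
3. We construct plants with diagonal noise covariance, and prefix-free codes for them, that match the first bound to within $7m$ bits.

**Notation:** We write $x_{1:t}=(x_1,\dots,x_t)$, and $[x]_s$ for the subvector indexed by $s$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Differential entropy $h$ and mutual information $I$ are in nats, while $\log$ has base 2. All policies are measurable.

## II. System Model and Problem Formulation

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^N,$$
where $x_1\sim\mathcal N(0,X)$ and the $w_t\sim\mathcal N(0,W)$ are independent. Throughout, $X,W\succ0$, the pair $(A,B)$ is stabilizable, and $1\le m<N$. The encoder and controller share a random variable $\vartheta$ that is independent of $(x_1,w_1,w_2,\dots)$ and carries all their randomization. Step $t$ has three parts.

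1. The encoder sends $a_t\in\{0,1\}^*$, a function of $(\vartheta,x_{1:t},a_{1:t-1})$. It lies in a prefix-free set $\mathcal A_t$, which may depend on $\vartheta$, $a_{1:t-1}$ and the past readings $o_{1:t-1}$. The set containing only the empty word is allowed.
2. The controller chooses a set $s_t$ of $m$ indices as a function of $(\vartheta,a_{1:t},o_{1:t-1})$. It reads $o_t=[x_t]_{s_t}$.
3. The controller applies $u_t$, a function of $(\vartheta,a_{1:t},o_{1:t})$.

The policies of [1] are included by taking $s_t$ constant. For $Q,R\succ0$, the performance constraint is
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big[\|x_{t+1}\|_Q^2+\|u_t\|_R^2\big]\le\gamma.\tag{1}$$
We assume $\gamma>\gamma_{\min}$, the optimal cost under full state feedback. With $\ell$ denoting length in bits, the *steered bitrate* is
$$\mathcal L(\gamma)=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\ell(a_t)]\quad\text{subject to (1)}.$$

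We also use the uncontrolled state, defined by $\bar x_1=x_1$ and $\bar x_{t+1}=A\bar x_t+w_t$. Since $x_t-\bar x_t$ is a linear function of $u_{1:t-1}$, the controller can pass freely between $o_t$ and $\bar o_t=[\bar x_t]_{s_t}$.

## III. Rate Distortion Formulation

A *scheduled test channel* consists of

- a schedule $\{s_t\}$ determined by $\vartheta$ alone,
- kernels $\mathbb P(y_t\mid x_{1:t},y_{1:t-1},\vartheta)$, where $y_t$ need not be discrete, and
- controls $u_t$ determined by $(\vartheta,y_{1:t},o_{1:t})$.

Minimizing over these, define
$$\mathcal R(\gamma)=\inf\ \limsup_{T\to\infty}\frac1{T\ln2}\sum_{t=1}^TI(x_{1:t};y_t\mid y_{1:t-1},o_{1:t},\vartheta)\quad\text{subject to (1)}.\tag{2}$$
This is the rate distortion problem of [1], with the schedule as an additional design variable. Taking $y_t=a_t$, the converse argument of [1], [4] shows that every prefix-free code with readings scheduled in advance needs at least $\mathcal R(\gamma)$ bits per step.

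The function $\mathcal R$ is convex, because $\vartheta$ can select between two designs. It is finite for $\gamma>\gamma_{\min}$, because one can apply the optimal feedback gain to a slightly noisy copy of $x_t$. Hence it is continuous on $(\gamma_{\min},\infty)$.

The quantity of interest is the largest possible saving,
$$\mathcal G(N,m)=\sup\,[\mathcal R(\gamma)-\mathcal L(\gamma)].$$
The supremum is over all plants and costs as in Section II, with $N$ states and any number of inputs.

## IV. Converse

**Theorem IV.1.** *For every system in Section II and every $\gamma>\gamma_{\min}$,*
$$\mathcal R(\gamma)\le\mathcal L(\gamma)+\frac m2\log\Big(1+\frac\kappa m\Big)+3m,\qquad\kappa=\min\Big\{\ln\binom Nm,\ \mathcal L(\gamma)\ln2\Big\}.$$

Both upper bounds in the introduction follow, since $\ln\binom Nm\le m\ln(eN/m)$ and $\ln2<1$.

The proof converts a steered policy into a scheduled Gaussian test channel. As in [2], we begin by matching second moments. However, a steered policy can leave large errors exactly where it is about to look, and averaging over its choices loses this structure. We therefore move part of the test channel noise into directions that depend on the schedule, keeping the average noise covariance unchanged.

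Fix a policy with finite cost and bitrate, and a horizon $T$. Variables without a time index are stacked over $t=1,\dots,T$. Put
$$\Lambda=\ln2\sum_{t=1}^T\mathbb E[\ell(a_t)],\qquad\kappa_T=\min\Big\{\ln\binom Nm,\ \frac\Lambda T\Big\}.$$
Let $p$ be the density of $\bar x$, and let $x^{\rm un}$ list its $(N-m)T$ unread entries. Let $\mathcal F=\sigma(\vartheta,a,\bar o)$ be the controller's final information.

### A. A Kraft inequality for steered readings

**Lemma IV.2.** *Let $q_t$ be a density on $\mathbb R^m$ determined by $(\vartheta,a_{1:t},\bar o_{1:t-1})$. Let $g$ be a density on $\mathbb R^{(N-m)T}$ determined by $(\vartheta,a,\bar o)$. Whenever the expectation exists,*
$$\Lambda\ge\mathbb E\ln\frac{g(x^{\rm un})\prod_tq_t(\bar o_t)}{p(\bar x)}.$$

*Proof.* Call the ratio $F$. Fix $\vartheta$ and partition the values of $\bar x$ by the pair $(a,s)$ they produce. On the cell of $(a,s)$, each $a_t$ lies in $\mathcal A_t$ and each $s_t$ is the controller's choice. Let $\chi(a,s,\bar o)$ be the indicator of these conditions, which do not involve $x^{\rm un}$. Then
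$$\mathbb E\big[2^{-\sum_t\ell(a_t)}F\mid\vartheta\big]\le\sum_{a,s}\int\chi(a,s,\bar o)\,g(x^{\rm un})\prod_t2^{-\ell(a_t)}q_t(\bar o_t)\,dx^{\rm un}d\bar o.$$
Integrate over $x^{\rm un}$ and then over $\bar o_T$. Only one value of $s_T$ contributes, and the sum over $a_T$ is at most one by Kraft's inequality. Repeating this for $T-1,\dots,1$ bounds the right side by one. Jensen's inequality completes the proof. ∎

### B. The bitrate in terms of second moments

Let $e$ stack $X^{-1/2}x_1,W^{-1/2}w_1,\dots,W^{-1/2}w_{T-1}$. It is standard Gaussian, and $e_{1:t}$ and $\bar x_{1:t}$ are invertible linear functions of each other.

Fix $\delta>0$. Append to $\vartheta$ an independent standard Gaussian vector $\nu$, unused by the policy, and set $y=u+\delta\nu$. Write
$$y=He+\Xi^{1/2}v,\qquad H=\mathbb E[ye^{\mathsf T}],\qquad\Xi=\mathbb E[(y-He)(y-He)^{\mathsf T}]\succeq\delta^2I.\tag{3}$$
By causality, $H$ is block lower triangular. The vector $\xi=(e,v)$ satisfies $\mathbb E[\xi\xi^{\mathsf T}]=I$.

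For each fixed schedule $s$, the triple $(y,\bar o,x^{\rm un})$ is an invertible linear function of $\xi$. Let $\Pi$ be the orthogonal projection onto $\{\xi:y=0\}$, which has dimension $NT$. Let $\mathcal K_s=\{\xi:y=0,\ \bar o=0\}$. Let $\Phi_s$ be the covariance that $x^{\rm un}$ would have given $(y,\bar o)$ if $s$ were fixed and $\xi$ were standard Gaussian. Finally, under the actual policy, set
$$\hat\xi=\mathbb E[\xi\mid\mathcal F],\qquad\alpha^2=\mathbb E\|\Pi\hat\xi\|^2.$$

Conditionally on each value of $s_{1:t}$ of positive probability, regress $\bar o_t$ linearly on $(y_{1:t-1},\bar o_{1:t-1})$, without an intercept. Let $\Omega_t$ be the conditional second moment matrix of the residual, and write the residual as $\Omega_t^{1/2}\rho_t$. Here $\Omega_t\succ0$: since $X,W\succ0$, a fixed nonzero linear function of $\bar x_t$ equals a variable determined before time $t$ with probability zero.

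**Lemma IV.3.**
$$2\Lambda\ge2h(\bar x)-\mathbb E\ln\det(2\pi \mathrm e\,\Phi_s)-\sum_t\mathbb E\ln\det(2\pi \mathrm e\,\Omega_t)-mT+\alpha^2.\tag{4}$$

*Proof.* In Lemma IV.2, let $q_t$ be Gaussian with the regression as its mean and with covariance $\Omega_t$. Then $2\mathbb E\ln q_t(\bar o_t)=-\mathbb E\ln\det(2\pi \mathrm e\,\Omega_t)$.

Let $g$ be Gaussian with mean $\mathbb E[x^{\rm un}\mid\mathcal F]$ and covariance $\Phi_s$. Since $s$, $y$ and $\bar o$ are $\mathcal F$-measurable, $\xi-\hat\xi\in\mathcal K_s$. The map $\xi\mapsto x^{\rm un}$ is a bijection on $\mathcal K_s$, and it carries the standard Gaussian law on $\mathcal K_s$ to $\mathcal N(0,\Phi_s)$. The quadratic form in $g(x^{\rm un})$ is therefore $\|\xi-\hat\xi\|^2$. Because $\mathcal K_s$ lies in the range of $\Pi$,
$$\mathbb E\|\xi-\hat\xi\|^2=\mathbb E\|\Pi\xi\|^2-\mathbb E\|\Pi\hat\xi\|^2=NT-\alpha^2.$$
Thus $2\mathbb E\ln g(x^{\rm un})=-\mathbb E\ln\det(2\pi \mathrm e\,\Phi_s)+(N-m)T-(NT-\alpha^2)$, which gives (4). ∎

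### C. The directions revealed by the readings

Define
$$\Gamma_t=\mathbb E[\xi\rho_t^{\mathsf T}\mid s_{1:t}]=\begin{bmatrix}\Gamma_t^e\\ \Gamma_t^v\end{bmatrix},\qquad Z_s=\sum_t\Gamma_t^v(\Gamma_t^v)^{\mathsf T},\qquad\bar Z=\mathbb EZ_s,\qquad\beta^2=\sum_t\mathbb E\|\Gamma_t^e\|^2.$$
The linear maps $\xi\mapsto(y_{1:t-1},\bar o_{1:t-1})$ and $\xi\mapsto\bar o_t$ are determined by $s_{1:t}$. Call their matrices $J_t$ and $O_t$. Orthogonality of the regression residual gives
$$J_t\Gamma_t=0,\qquad O_t\Gamma_t=\Omega_t^{1/2}.\tag{5}$$
So the columns of $\Gamma_t$ are invisible before time $t$ and visible in the reading at time $t$.

**Lemma IV.4.** *With $\theta=4\ln2+4\kappa_T/m$,*
$$\bar Z\preceq I,\qquad\sum_t\mathbb E\|\Pi\Gamma_t\|^2\le\alpha^2,\qquad\beta^2\le mT\theta.$$

*Proof.* For $t'<t$, the vector $\rho_{t'}$ is linear in $(y_{1:t-1},\bar o_{1:t-1})$, with coefficients determined by $s_{1:t}$. Hence $\mathbb E[\rho_t\rho_{t'}^{\mathsf T}\mid s_{1:t}]$ is $0$ for $t'<t$ and $I$ for $t'=t$.

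For any square integrable $\zeta$, put $F_t=\mathbb E[\zeta\rho_t^{\mathsf T}\mid s_{1:t}]$ and $\check\zeta=\sum_tF_t\rho_t$. We obtain Bessel's inequality in the form
$$\mathbb E[\check\zeta\check\zeta^{\mathsf T}]=\mathbb E[\zeta\check\zeta^{\mathsf T}]=\sum_t\mathbb E[F_tF_t^{\mathsf T}]\preceq\mathbb E[\zeta\zeta^{\mathsf T}].\tag{6}$$
The choice $\zeta=v$ proves the first claim. The choice $\zeta=\Pi\hat\xi$ has $F_t=\Pi\Gamma_t$, because $\rho_t$ and $s$ are $\mathcal F$-measurable. This proves the second.

For the third, let $\mathcal E_s\subseteq\mathbb R^{NT}$ be spanned by the columns of all the $\Gamma_t^e$ and by the vectors that represent the entries of $\bar o$ as linear functions of $e$. This space depends only on $s$ and has dimension $d_s\le2mT$. Let $P_s$ be the orthogonal projection onto it. Since $\check e\in\mathcal E_s$, (6) gives
$$\beta^2=\mathbb E\|\check e\|^2=\mathbb E\langle P_se,\check e\rangle.$$
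By Cauchy–Schwarz, $\beta^2\le\mathbb E\|P_se\|^2$. We bound this quantity in two ways, in the spirit of the selection bias bounds of [11].

For each *fixed* $s$, we have $\mathbb E\exp(\|P_se\|^2/4)=2^{d_s/2}\le2^{mT}$. Jensen's inequality and a sum over all schedules give
$$\tfrac14\mathbb E\|P_se\|^2\le T\ln\tbinom Nm+mT\ln2.$$

Next, apply Lemma IV.2 with the conditional densities of $\bar o_t$ given $\bar o_{1:t-1}$, and of $x^{\rm un}$ given $\bar o$, under the law $e\sim\mathcal N(0,I+P_s)$. This law doubles the covariance of $\bar o$. Hence $q_t$ depends on $s$ only through $s_{1:t}$, as the lemma requires. The ratio in the lemma equals $2^{-d_s/2}\exp(\|P_se\|^2/4)$, so
$$\tfrac14\mathbb E\|P_se\|^2\le\Lambda+mT\ln2.$$
The smaller of the two bounds is $mT\theta/4$. ∎

### D. A scheduled test channel

Let $\lambda=1/(\theta+2)$ and define
$$V_s=I-\lambda\bar Z+\lambda Z_s\succ0,\qquad\Sigma_s=\operatorname{diag}(I,V_s).$$
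Draw $s$ from its law under the steered policy, but now in advance and independently of the plant noise. It is the only shared randomness. Given $s$, the test channel privately draws $v\sim\mathcal N(0,V_s)$, independently of the plant noise, and outputs $y=He+\Xi^{1/2}v$. The controller applies $u_t=y_t$.

This channel is causal, since $H$ is block lower triangular and $(x_{1:t},y_{1:t-1})$ determines $e_{1:t}$. Since $\mathbb EV_s=I$, the second moments of $(e,y)$ agree with those in (3). As $\delta\to0$, its cost over $T$ steps and its value of $\mathbb E\|x_{T+1}\|^2$ therefore tend to those of the steered policy.

**Lemma IV.5.** *This test channel satisfies*
$$\mathcal I:=\sum_{t=1}^TI(x_{1:t};y_t\mid y_{1:t-1},o_{1:t},s)\le\Lambda+\frac{mT}2\Big[2+\ln8+\ln\Big(1+\frac{\kappa_T}m\Big)\Big].$$

*Proof.* Given $s$, we have $\xi\sim\mathcal N(0,\Sigma_s)$. Under this law, let $\Phi_s'$ be the covariance of $x^{\rm un}$ given $(y,\bar o)$. Let $\Omega_t'$ be the covariance of $\bar o_t$ given $(y_{1:t-1},\bar o_{1:t-1})$. By causality and the chain rule, the DI for this $s$ is
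$$\sum_th(y_t\mid y_{1:t-1},\bar o_{1:t})-h(y\mid\bar x)=h(\bar x)-h(x^{\rm un}\mid y,\bar o)-\sum_th(\bar o_t\mid y_{1:t-1},\bar o_{1:t-1}).$$
Averaging over $s$ and using (4) yields
$$2(\mathcal I-\Lambda)\le\mathbb E\ln\frac{\det\Phi_s}{\det\Phi_s'}+\sum_t\mathbb E\ln\frac{\det\Omega_t}{\det\Omega_t'}+mT-\alpha^2.\tag{7}$$

*The first term.* Let the columns of $U$ be an orthonormal basis of $\mathcal K_s$. In this basis, the conditional precision of $\xi$ given $(y,\bar o)$ is $U^{\mathsf T}\Sigma_s^{-1}U$. Therefore
$$\ln\frac{\det\Phi_s}{\det\Phi_s'}=\ln\det(U^{\mathsf T}\Sigma_s^{-1}U)\le\operatorname{Tr}\big(U^{\mathsf T}(\Sigma_s^{-1}-I)U\big).$$
Put $\eta=\lambda/(1-\lambda)=1/(\theta+1)$. Since $0\preceq\bar Z\preceq I$,
$$V_s^{-1}\preceq(I-\lambda\bar Z)^{-1}\preceq I+\eta\bar Z.$$
Also $UU^{\mathsf T}\preceq\Pi$. By Lemma IV.4 and the triangle inequality, the trace is at most
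$$\eta\operatorname{Tr}\big(\Pi\operatorname{diag}(0,\bar Z)\big)=\eta\sum_t\mathbb E\Big\|\Pi\Gamma_t-\Pi\begin{bmatrix}\Gamma_t^e\\0\end{bmatrix}\Big\|^2\le\eta(\alpha+\beta)^2.$$
Using $(\alpha+\beta)^2\le\alpha^2/\eta+\beta^2/(1-\eta)$, we conclude that
$$\mathbb E\ln\frac{\det\Phi_s}{\det\Phi_s'}\le\alpha^2+\frac{\beta^2}\theta\le\alpha^2+mT.\tag{8}$$

*The second term.* The prediction error of $\bar o_t$ has the form $E_t\xi$, with $E_t=O_t-C_tJ_t$ for some matrix $C_t$. By (5), $E_t\Gamma_t=\Omega_t^{1/2}$, so $\Gamma_t$ has full column rank. The projection inequality $\Sigma_s\succeq\Gamma_t(\Gamma_t^{\mathsf T}\Sigma_s^{-1}\Gamma_t)^{-1}\Gamma_t^{\mathsf T}$ gives
$$\Omega_t'=E_t\Sigma_sE_t^{\mathsf T}\succeq\Omega_t^{1/2}(\Gamma_t^{\mathsf T}\Sigma_s^{-1}\Gamma_t)^{-1}\Omega_t^{1/2}.$$
Since $V_s\succeq\lambda\Gamma_t^v(\Gamma_t^v)^{\mathsf T}$,
$$\Gamma_t^{\mathsf T}\Sigma_s^{-1}\Gamma_t\preceq(\Gamma_t^e)^{\mathsf T}\Gamma_t^e+\lambda^{-1}I_m.$$
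The arithmetic–geometric mean inequality and Jensen's inequality now give
$$\sum_t\mathbb E\ln\frac{\det\Omega_t}{\det\Omega_t'}\le mT\ln\Big(\frac{\beta^2}{mT}+\frac1\lambda\Big)\le mT\ln(2\theta+2).\tag{9}$$

Substitute (8) and (9) into (7). The terms $\alpha^2$ cancel, and $2\theta+2\le8(1+\kappa_T/m)$. ∎

*Proof of Theorem IV.1.* Take any policy that satisfies (1) with finite bitrate $L$. Note that $(2+\ln8)/(2\ln2)<3$. Appendix A concatenates the test channels of Lemma IV.5, with an overhead per step that vanishes along a sequence $T\to\infty$. For every $\gamma'>\gamma$, this gives
$$\mathcal R(\gamma')\le L+\frac m2\log\Big(1+\frac1m\min\Big\{\ln\binom Nm,\ L\ln2\Big\}\Big)+3m.$$
Let $\gamma'\downarrow\gamma$, using the continuity of $\mathcal R$, and then take the infimum over policies. ∎

## V. Pointing and Prefix-free Coding

We now show that the double logarithm is necessary. The codes below transmit no quantized values; they only name entries. A delay line lets the encoder spread the overhead of one codeword over several steps.

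For integers $n,P\ge1$ and $\varepsilon>0$, consider the plant with blocks $z^1,\dots,z^{P+1}\in\mathbb R^n$ and dynamics
$$z^1_{t+1}=w^1_t,\qquad z^{i}_{t+1}=z^{i-1}_t+w^{i}_t\ \ (2\le i\le P),\qquad z^{P+1}_{t+1}=z^P_t+u_t+w^{P+1}_t.\tag{10}$$
The noise blocks are independent. The first and last have covariance $I$, and the others have covariance $\varepsilon^2I$. If $N>(P+1)n$, we add independent pure-noise states. Take $X=W$, $Q=I$ and $R=I$. The matrix $A$ is nilpotent, so the plant is stabilizable.

For $t\ge P$, the entries of $z_t^P$ have variance $\sigma^2=1+(P-1)\varepsilon^2$. Put $\hat z_t=-2u_t$. Since $\|z+u\|^2+\|u\|^2=\frac12\|z\|^2+\frac12\|z+2u\|^2$, constraint (1) with $\gamma=\gamma_{\min}+D/2$ reads
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|z_t^P-\hat z_t\|^2\le D.$$

**Lemma V.1.** *For the plant (10), $\mathcal R(\gamma_{\min}+D/2)\ln2\ge\frac12(n-m-D/\sigma^2)$.*

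*Proof.* Fix a scheduled test channel and a horizon $T$, and condition on $\vartheta$. Since $\bar o$ is a function of $\bar x$, the chain rule and causality give
$$I(\bar x;y\mid\bar o)\le\sum_tI(\bar x;y_t\mid y_{1:t-1},\bar o_{1:t})=\sum_tI(x_{1:t};y_t\mid y_{1:t-1},o_{1:t}).$$
In the uncontrolled plant, call the $j$th entries of $\bar z^1_t,\bar z^2_{t+1},\dots,\bar z^{P+1}_{t+P}$ a *strand*. Distinct strands are independent, and each entry read touches at most one strand.

Hence at least $n(T-P+1)-mT$ of the entries of $z^P_P,\dots,z^P_T$ lie in untouched strands. These entries are IID $\mathcal N(0,\sigma^2)$ and independent of $\bar o$. Their estimates are functions of $(y,\bar o)$. If the mean squared errors are $D_i$, the Gaussian rate distortion bound gives
$$I(\bar x;y\mid\bar o)\ge\sum_i\tfrac12\ln(\sigma^2/D_i)\ge\sum_i\tfrac12(1-D_i/\sigma^2).$$
Bound $\sum_iD_i$ by the total squared error, average over $\vartheta$, divide by $T$, and let $T\to\infty$. ∎

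Steering already helps in small systems. Take $P=1$ and $n=2m$, so that $N=4m$, with $m$ divisible by 8. Arrange the entries of $z_t^1$ in pairs of blocks of size 8. For each pair, send one bit naming the block of larger norm, which the controller reads. The larger of two independent $\chi^2_8$ variables has mean $8+35/16$. This code uses $m/8$ bits, while by Lemma V.1 every scheduled code of the same cost needs more than $1.57\,m/8$.

To obtain the double logarithm we use a randomized pointer. The next lemma is proved in Appendix B.

**Lemma V.2.** *Let $\zeta\sim\mathcal N(0,I_k)$ with $\ln k\ge2\pi$. Given $\zeta$, draw an index $j$ with probability proportional to $\exp(\zeta_j^2/2)$. Put $\tau=\mathbb E[\zeta_j^2]$ and $I_1=I(\zeta;j)$. Then*
$$\frac{\tau-1}2-I_1\ge\frac12\ln\frac{\ln k}{2\pi \mathrm e}-\frac2{\sqrt k}.$$

We encode the pointers with the strong functional representation lemma of Li and El Gamal [12, Theorem 1]. If a pair $(\mathsf X,\mathsf Y)$ has mutual information $b<\infty$ bits, there is a $\mathsf Z$ independent of $\mathsf X$ such that $\mathsf Y$ is a function of $(\mathsf X,\mathsf Z)$ and $H(\mathsf Y\mid\mathsf Z)\le b+\log(b+1)+4$ bits. With $\mathsf Z$ shared, a prefix-free code then conveys $\mathsf Y$ with expected length at most $b+\log(b+1)+5$.

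We can now determine the largest saving.

**Theorem V.3.** *For all $1\le m<N$,*
$$\frac m2\log\Big(2+\ln\frac Nm\Big)-4m\ \le\ \mathcal G(N,m)\ \le\ \frac m2\log\Big(2+\ln\frac Nm\Big)+3m.$$
*The lower bound holds already for plants with diagonal $W$.*

*Proof.* The upper bound follows from Theorem IV.1. Put $\psi=2+\ln(N/m)$. If $\psi\le256$, the lower bound is nonpositive, and a plant with $A=0$ has $\mathcal R=\mathcal L=0$.

Otherwise let $k=\lfloor\sqrt{N/(2m)}\rfloor$, so that $\ln k\ge\psi/4>64$. Use (10) with $n=mk$ and $P=k$. This requires $mk(k+1)\le N$ states.

At times $t=k,2k,\dots$, the encoder splits each of $z^1_{t-k+1},\dots,z^1_t$ into $m$ groups of size $k$. It conveys one pointer per group, distributed independently as in Lemma V.2, in a single codeword obtained from [12]. At other times it sends the empty word. The $mk$ pointers carry $mkI_1\le mk\ln k$ nats, so the bitrate is at most
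$$\frac{mI_1}{\ln2}+\frac{\log(mk\log k+1)+5}k\le\frac{mI_1}{\ln2}+\frac m{10}.\tag{11}$$

These $k$ vectors reach block $P$ at times $t,\dots,t+k-1$. When a vector arrives there, the controller reads its $m$ named entries and estimates the others by zero. The pointers are independent of the noise added along the delay line, so
$$D=n\sigma^2-m(\tau+\sigma^2-1).$$
At $\gamma=\gamma_{\min}+D/2$, Lemma V.1 gives $\mathcal R(\gamma)\ln2\ge m(\tau-1)/(2\sigma^2)$. For small enough $\varepsilon$, this is at least $m(\tau-1)/2-m/10$. Combining this with (11) and Lemma V.2,
$$\mathcal R(\gamma)-\mathcal L(\gamma)\ge\frac m2\log\frac{\ln k}{2\pi \mathrm e}-\frac m2\ge\frac m2\log\psi-\frac m2\log(16\pi \mathrm e).$$
Finally, $16\pi \mathrm e<2^8$. ∎

The lower bound is positive only for extremely large $N/m$. It identifies the growth rate and the coefficient $m/2$. We have not determined the best term linear in $m$.

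## References

[1] T. C. Cuvelier and T. Tanaka, "Rate of prefix-free codes in LQG control systems with side information," arXiv:2101.09329, 2021.

[2] T. Tanaka, P. Mohajerin Esfahani, and S. K. Mitter, "LQG control with minimum directed information: Semidefinite programming approach," *IEEE Trans. Autom. Control*, 2018.

[3] T. Tanaka, K. H. Johansson, T. Oechtering, H. Sandberg, and M. Skoglund, "Rate of prefix-free codes in LQG control systems," arXiv:1604.01227, 2016.

[4] T. C. Cuvelier, T. Tanaka, and R. W. Heath Jr., "A lower-bound for variable-length source coding in linear-quadratic-Gaussian control with shared randomness," arXiv:2203.12467, 2022.

[5] O. Sabag, P. Tian, V. Kostina, and B. Hassibi, "Reducing the LQG cost with minimal communication," arXiv:2109.12246, 2021.

[6] S. Li and H. Kim, "Minimum rate for partially observable linear systems with side information: LQG plants and Gaussian-Markov sources," arXiv:2608.26917, 2026.

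[7] S. Li, T. Tanaka, and H. Kim, "Rate lower bounds for multi-sensor networked control and their application to decoder side information," arXiv:2607.04172, 2026.

[8] L. Meier, J. Peschon, and R. Dressler, "Optimal control of measurement subsystems," *IEEE Trans. Autom. Control*, 1967.

[9] V. Tzoumas, L. Carlone, G. J. Pappas, and A. Jadbabaie, "LQG control and sensing co-design," arXiv:1802.08376, 2018.

[10] H. H. Permuter and T. Weissman, "Source coding with a side information 'vending machine'," *IEEE Trans. Inf. Theory*, 2011.

[11] D. Russo and J. Zou, "How much does your data exploration overfit? Controlling bias via information usage," *IEEE Trans. Inf. Theory*, 2020.

[12] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

## Appendix A: Concatenation of the Test Channels

Let the steered policy satisfy (1). Since $Q\succ0$, there is a constant $c$ with $\mathbb E\|x_{T+1}\|^2<c$ for infinitely many $T$. For each such $T$, choose $\delta$ so that the test channel of Section IV-D also has $\mathbb E\|x_{T+1}\|^2\le c$, and so that its total cost exceeds that of the policy by at most one. This total is at most $T\gamma+o(T)$. Fix $K$ with $A+BK$ stable.

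Divide time into blocks of length $T$, with independent schedules. If the state at the start of a block is $x$, the channel first outputs $y^0=x-\omega$, where $\omega\sim\mathcal N(0,X)$ is fresh private noise. Within the block, write the state as a sum of two components:

- The first starts at $\omega$, receives the plant noise, and is controlled by a copy of the $T$-step test channel.
- The second starts at $y^0$, receives no noise, and is controlled by the gain $K$.

The plant input is the sum of the two inputs. Both ends know the second component, so the controller can compute the readings of the first.

Let $\varrho_i$ be the root mean square norm of the state at the start of block $i$. Take $T$ large enough that the $T$th power of $A+BK$ has operator norm at most $1/2$. Then
$$\varrho_{i+1}\le\sqrt c+\tfrac12\big(\varrho_i+\sqrt{\operatorname{Tr}X}\big),$$
so $\varrho_i$ is bounded uniformly in $i$ and $T$. The second component therefore has total cost $O(1)$ per block. By Minkowski's inequality, each block costs at most
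$$\big(\sqrt{T\gamma+o(T)}+O(1)\big)^2=T\gamma+o(T).$$

The output $y^0$ contributes at most $h(y^0)-h(\omega)=O(1)$ to the DI. Each remaining output contributes its entropy given the controller's information, minus its entropy given that information and the state history. The second entropy is the same as in the isolated $T$-step channel. The first is no larger, because the controller now knows more. Each block thus contributes at most $\mathcal I+O(1)$. Both overheads are $o(T)$ per block, as required. ∎

## Appendix B: Proof of Lemma V.2

Put $S=\frac1k\sum_i\exp(\zeta_i^2/2)$, so that $S\ge1$. The index $j$ is uniform by symmetry, and hence
$$I_1=\mathbb E\ln\frac{\exp(\zeta_j^2/2)}S=\frac\tau2-\mathbb E\ln S.$$
Form $S'\le S$ by keeping only the terms with $|\zeta_i|\le\sqrt{\ln k}$. Its mean is $\mu=\sqrt{(2/\pi)\ln k}\ge2$. Each retained exponential is at most $\sqrt k$, so $\operatorname{Var}S'\le\mu/\sqrt k$. Chebyshev's inequality gives $\mathbb P(S'<\mu/2)\le4/(\mu\sqrt k)$. Since $\ln S\ge0$ and $0\le\ln(\mu/2)\le\mu/2$,
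$$\mathbb E\ln S\ge\Big(1-\frac4{\mu\sqrt k}\Big)\ln\frac\mu2\ge\frac12\ln\frac{\ln k}{2\pi}-\frac2{\sqrt k}.$$
The lemma follows from $\frac{\tau-1}2-I_1=\mathbb E\ln S-\frac12$. ∎
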